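# Gumbel Convergence for the Hausdorff Distance under a Sharp Small-Ball Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\dots$ be i.i.d. random points of $\mathbb R^d$ with compact support $\mathbb M$. Suppose that a ball of radius $r$ centered at $x\in\mathbb M$ has probability $a(x)r^b$, up to a relative error $\omega(r)$. We prove that if $\omega(r)=o((\ln\ln(1/r))^{-2})$, then the Hausdorff distance between the sample and $\mathbb M$ has a Gumbel limit. The support is not assumed to be a manifold, and the distribution need not be uniform. The condition is sharp: on a suitable closed curve, the uniform law has $\omega(r)=O((\ln\ln(1/r))^{-2})$ and no normalization gives a Gumbel limit.

The normalizing sequences are given by a single formula, whose constant depends only on $b$. As an application, we obtain confidence sets for $\mathbb M$ that have asymptotically exact level and are computed from the sample alone.

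**2020 Mathematics Subject Classification:** 60D05, 60G70, 60F05, 28A75, 62G15.

## 1. Introduction

Let $\mathbb X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a law $\mu$ with compact support $\mathbb M\subset\mathbb R^d$. The Hausdorff distance
$$d_H(\mathbb X_n,\mathbb M)=\max_{x\in\mathbb M}\min_{i\le n}|x-X_i|$$
is the least $r$ for which the closed balls $B(X_i,r)$ cover $\mathbb M$. Its quantiles give confidence sets for the support and for persistence diagrams [6].

For uniform points on a smooth closed manifold, Janson [8] proved that this distance has a Gumbel limit; see also Hall [7]. Penrose [12] treated Euclidean domains with boundary, and Penrose and Yang [13] treated $C^2$ manifolds with or without boundary. For nonuniform densities, [12, 13] give laws of large numbers. Nonuniform limit laws are known for spacings on the line [3] and for the largest nearest neighbor distance [14].

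In [9], Louhichi replaces smoothness by a hypothesis on small balls:
$$\mu(B(x,r))=ar^b+O(r^{b+\alpha})\quad\text{uniformly in }x\in\mathbb M,\tag{1}$$
with constants $a,b,\alpha>0$. That paper studies the distance from the sample to a maximal packing of $\mathbb M$. For $d_H(\mathbb X_n,\mathbb M)$ it obtains bounds at two radii that differ by a factor $3$. Earlier, Reznikov and Saff [17] found the first-order behavior of $d_H(\mathbb X_n,\mathbb M)$ for uniform points on a set whose small balls have asymptotically Euclidean volume.

This suggests a question. *Does a small-ball condition alone force a Gumbel law for the Hausdorff distance, and how accurate must the condition be?* The results above do not settle this even under (1). By [4, 16], condition (1) makes $\mathbb M$ a $C^{1,\beta}$ manifold, for some $\beta>0$, outside a closed null set. This is less than [13] requires.

We show that a relative error $o((\ln\ln(1/r))^{-2})$ suffices, even when $a$ depends on $x$ (Theorem 3.4). We also show that $o$ cannot be replaced by $O$ (Theorem 3.7). Under (1), Janson's formula therefore holds unchanged (Corollary 3.5). In general, nearest neighbor distances estimate the quantiles well enough to give asymptotically exact confidence sets (Corollary 3.6).

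The threshold has a geometric explanation. At the critical radius $r$, an uncovered region has diameter of order $r/\ln n$. The number of dyadic scales between these two lengths is of order $\ln\ln(1/r)$. A relative error $\omega$ lets the support turn by an angle of order $\sqrt\omega$ at each scale. Our condition makes the total angle tend to zero.

The geometric part of the proof rests on the theory of uniform measures of Marstrand [10] and Preiss [15]. The probabilistic part uses Hall's picture of an uncovered region as a Poisson polytope [7], and a bounded version of the harmonic mean formula of Aldous [1].

Section 2 gives the assumptions and the quoted theorems. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs. The letters $c,C$ denote positive constants, which may depend on $\mu$ and may change between occurrences. We write $\mathrm{Vol}$ for Lebesgue measure on $\mathbb R^b$ and $\upsilon_b$ for the volume of its unit ball.

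## 2. Notation and assumptions

Put $v(x,r)=\mu(B(x,r))$.

**Definition 2.1.** Let $b>0$, let $a:\mathbb M\to(0,\infty)$, and let $\omega$ be nondecreasing with $\omega(0+)=0$. The law $\mu$ satisfies the *$(a,b)$-assumption with error $\omega$* if, for all small $r$ and all $x\in\mathbb M$,
$$|v(x,r)-a(x)r^b|\le\omega(r)\,a(x)r^b .$$

This assumption is in force from now on.

**Lemma 2.2.** *For small $R$, if $x,y\in\mathbb M$, $|x-y|\le R$ and $0<s\le R$, then*
$$\Big|\frac{v(y,s)}{a(x)s^b}-1\Big|\le\bar\omega(R):=C\big(\omega(2\sqrt R)+\sqrt R\big).$$
*The function $a$ is continuous, and $cs^b\le v(y,s)\le Cs^b$ for $y\in\mathbb M$ and $s\le1$.*

**Proof.** We have $B(y,\sqrt R)\subset B(x,\sqrt R+R)$, and likewise with $x$ and $y$ exchanged. Hence $a(y)/a(x)=1+O(\omega(2\sqrt R)+\sqrt R)$. The claims follow from this and compactness. ∎

Given $x_k\in\mathbb M$ and $r_k\to0$, the *blow-up* at $(x_k,r_k)$ consists of
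$$\mathbb M_k=\frac{\mathbb M-x_k}{r_k},\qquad \mu_k(E)=\frac{\mu(x_k+r_kE)}{a(x_k)r_k^b}.$$
By Lemma 2.2, a subsequence of $\mu_k$ converges vaguely to a measure $\nu$ with $0\in\operatorname{spt}\nu$. The lower bound on the mass of balls makes $\mathbb M_k$ converge to $\operatorname{spt}\nu$ in the sense of Kuratowski. The limit is *$b$-uniform*, meaning that $\nu(B(y,s))=s^b$ for all $y\in\operatorname{spt}\nu$ and $s>0$. Such a measure is called *flat* if it is normalized Lebesgue measure on a $b$-plane.

**Theorem 2.3** (Marstrand [10], Preiss [15]). *Let $\nu$ be $b$-uniform on $\mathbb R^d$, with $0\in\operatorname{spt}\nu$.*

1. *The number $b$ is an integer.*
2. *For $\nu$-almost every $y$, the measures $s^{-b}\nu(y+s\,\cdot)$ converge to a flat measure as $s\to0$.*
3. *There is $\delta_0=\delta_0(b,d)>0$ with the following property. If, for all large $R$, the set $\operatorname{spt}\nu\cap B(0,R)$ lies within $\delta_0R$ of some $b$-plane through $0$, then $\nu$ is flat.*

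Part 3 is Preiss's theorem on the tangent measure at infinity; see also [5] and [11, Theorems 2.18 and 2.21]. Part 1 shows that $b$ is an integer in Definition 2.1. In particular, (1) admits no examples of fractional dimension, a possibility raised in [9].

We use the next theorem only to identify a constant. Set
$$c_b=\frac1{b!}\left(\frac{\sqrt\pi\,\Gamma(1+b/2)}{\Gamma((b+1)/2)}\right)^{b-1}.$$

**Theorem 2.4** (Janson [8]; see also [13, Proposition 2.11]). *For the uniform law on the sphere $\mathbb M=\mathbb S^b$, with $a=\lim_{r\to0} v(x,r)/r^b$,*
$$\mathbb P\big(na\,d_H(\mathbb X_n,\mathbb M)^b-\ln n-(b-1)\ln\ln n\le u\big)\to\exp(-c_be^{-u}).\tag{2}$$

For $x\in\mathbb M$, define
$$\theta(x,s)=\min_V\ \max_{y\in\mathbb M\cap B(x,s)}\frac{\operatorname{dist}(y-x,V)}s ,$$
where $V$ ranges over the $b$-dimensional linear subspaces. Let $V(x,s)$ be a minimizer. Call $B(x,R)$ *$\delta$-flat* if $\theta(y,s)\le\delta$ for all $y\in\mathbb M\cap B(x,R)$ and $s\le R$.

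Our main assumption is
$$\omega(r)=o\big((\ln\ln(1/r))^{-2}\big)\quad\text{as }r\to0.\tag{$\mathcal L$}$$
If $\omega$ satisfies $(\mathcal L)$, so does $\bar\omega$.

## 3. Results

We begin with two auxiliary lemmas, which require only Definition 2.1.

**Lemma 3.1.** *For every $\delta>0$ there is $\kappa>0$ with the following property. For small $R$, the points $x\in\mathbb M$ such that $B(x,R)$ is not $\delta$-flat lie in a closed set $S_R$ with $\mu(S_R)\le R^\kappa$.*

**Lemma 3.2.** *There are $\delta,C>0$ such that, if $R\le\delta$ and $B(x,R)$ is $\delta$-flat, then*
$$\theta(y,s)\le C\big(\bar\omega(R)^{1/2}+(s/R)^{1/4}\big)\qquad\text{for }y\in\mathbb M\cap B(x,R/2),\ s\le R/2 .$$

Now let $a_*=\min a$, and define
$$\Lambda_n(r)=c_b\,n(\ln n)^{b-1}\int e^{-nv(x,r)}\,\mu(dx),$$
$$\beta_n=\inf\{r>0:\Lambda_n(r)\le1\},\qquad\alpha_n=\frac{\beta_n}{b\ln n}.$$

**Proposition 3.3.** *Under $(\mathcal L)$, we have $na_*\beta_n^b\sim\ln n$, and $\Lambda_n(\alpha_nu+\beta_n)\to e^{-u}$ for every $u\in\mathbb R$.*

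The main theorem is the following.

**Theorem 3.4.** *Suppose that $\mu$ satisfies the $(a,b)$-assumption with an error satisfying $(\mathcal L)$. Then, for every $u\in\mathbb R$,*
$$\mathbb P\big(d_H(\mathbb X_n,\mathbb M)\le\alpha_nu+\beta_n\big)\to\exp(-e^{-u}).$$
*Moreover,*
$$\sup_{r>0}\Big|\mathbb P\big(d_H(\mathbb X_n,\mathbb M)\le r\big)-e^{-\Lambda_n(r)}\Big|\to0.\tag{3}$$

**Corollary 3.5.** *If $a$ is constant and $\omega(r)=o(1/\ln(1/r))$, then (2) holds. In particular, it holds under (1).*

Up to the factor $c_b(\ln n)^{b-1}$, the quantity $\Lambda_n(r)$ is asymptotically the mean number of sample points with no neighbor within distance $r$. This allows us to estimate the quantiles.

**Corollary 3.6.** *Assume $(\mathcal L)$ and fix $u\in\mathbb R$. For large $n$, put*
$$m=n-\Big\lfloor(b+1)\frac{n\ln\ln n}{\ln n}\Big\rfloor,\qquad k=\Big\lceil\frac{e^{-u}(\ln n)^2}{c_b}\Big\rceil .$$
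*Let $\hat r_n$ be the $k$-th largest of the numbers $\min_{j\le m,\,j\ne i}|X_i-X_j|$, $i\le m$. Then*
$$\mathbb P\Big(\mathbb M\subset\bigcup_{i=1}^nB(X_i,\hat r_n)\Big)\to\exp(-e^{-u}).$$
*This remains true if $b$ is replaced by the integer nearest to $-\ln n/\ln\min_{2\le j\le n}|X_j-X_1|$.*

Finally, $(\mathcal L)$ is sharp, already for uniform laws with $b=1$.

**Theorem 3.7.** *There is a simple closed curve $\mathbb M\subset\mathbb R^2$ of length $1$ whose uniform law satisfies the $(2,1)$-assumption with $\omega(r)=O((\ln\ln(1/r))^{-2})$, and for which no affine normalization of $d_H(\mathbb X_n,\mathbb M)$ converges to the Gumbel law. Along a subsequence, one normalization has the limiting distribution function $\exp(-e^{-u}-Ke^{-2u})$, with $K>0$.*

## 4. Examples

### 4.1. Manifolds of class $C^1$

Let $\mathbb M$ be a compact $C^1$ submanifold without boundary, and let $\mu$ have a continuous density $\varphi>0$. Let $m_1$ and $m_2$ be moduli of continuity of the tangent plane and of $\varphi$.

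Inside $B(x,r)$, the manifold is a graph of slope $O(m_1(2r))$ over its tangent plane at $x$. Both the area element and the distance to $x$ differ from their flat values by a factor $1+O(m_1(2r)^2)$. So Definition 2.1 holds with
$$a=\upsilon_b\varphi,\qquad\omega(r)=C\big(m_1(2r)^2+m_2(r)\big).$$
Theorem 3.4 thus covers every positive Hölder density on every closed submanifold with Hölder tangent planes.

### 4.2. The von Mises–Fisher law on $\mathbb S^2$

Let $\varphi(x)$ be proportional to $e^{\lambda x_3}$, with $\lambda>0$. Its minimum is $\varphi_*=\lambda/(2\pi(e^{2\lambda}-1))$. Take $r$ with $n\pi\varphi_*r^2=\ln n+u$. Using $\varphi$ as the variable of integration, we find
$$\Lambda_n(r)\sim n\ln n\,\frac{2\pi}\lambda\int_{\varphi_*}^{\max\varphi}e^{-n\pi r^2t}\,dt\to\frac{e^{-u}}{e^{2\lambda}-1}.$$
By (3), $n\pi\varphi_*\,d_H(\mathbb X_n,\mathbb S^2)^2-\ln n+\ln(e^{2\lambda}-1)$ converges to the Gumbel law.

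### 4.3. A curve at the threshold

Choose even integers $N_k$, with $N_1$ large, such that $L_k=\ln N_k$ satisfies $L_{k+1}\ge L_k^3$. Write $\|t\|=\operatorname{dist}(t,\mathbb Z)$, and set
$$\chi_k(s)=\min\Big(1,\ \frac6{\ln L_k}\ln^+\frac{L_k^{-2/3}}{\|N_ks\|}\Big),$$
$$\phi(s)=2\pi s+\frac\pi3\sum_k\chi_k(s),\qquad\gamma(s)=\int_0^se^{i\phi(t)}\,dt .$$
The sum is finite almost everywhere, because $\sum_kL_k^{-2/3}<\infty$. Since $\phi(s+\frac12)=\phi(s)+\pi$, the map $\gamma$ has period $1$. Its image is the curve of Theorem 3.7. Near each multiple of $1/N_k$, it turns by $\pi/3$ over a number of dyadic scales of order $\ln L_k$.

## 5. Proofs

We first record two consequences of Lemma 2.2.

**Lemma 5.1.** *Let $y,z\in\mathbb M$, with $B(y,s)\subset B(z,s')$ and $s'\le4s\le1$. The orthogonal projections onto $V(y,s)$ and $V(z,s')$ differ in norm by at most $C\theta(z,s')$.*

**Proof.** The $cs$-neighborhood of an affine space of dimension less than $b$ meets $B(y,s)$ in a set of mass $O(cs^b)$. For small $c$, we can therefore choose $y_1,\dots,y_b\in\mathbb M\cap B(y,s)$ so that each $y_j-y$ is at distance at least $cs$ from the span of the previous ones. These $b$ vectors lie within $2s'\theta(z,s')$ of both planes. ∎

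**Lemma 5.2.** *There is $\delta_1>0$ with the following property. Let $x\in\mathbb M$, let $0<s_0\le R\le\delta_1$, and let $V$ be a $b$-dimensional subspace. Suppose that $\mathbb M\cap B(y,s)$ lies within $\delta_1s$ of $y+V$ whenever $y\in\mathbb M\cap B(x,2R)$ and $s_0\le s\le R$. Let $\Psi:\mathbb M\cap B(x,2R)\to V$ satisfy $\Psi(x)=0$ and*
$$|\Psi(y)-\Psi(z)-(y-z)|\le\tfrac14\max(|y-z|,s_0).$$
*Then every $\xi\in V\cap B(0,R)$ is within $s_0$ of the range of $\Psi$.*

**Proof.** For small $\delta_1$ and such $y,s$, every point of $(y+V)\cap B(y,s)$ is within $s/4$ of $\mathbb M\cap B(y,s)$. To see this, blow up a sequence of counterexamples. In the open unit ball, the limit $\nu$ is carried by a $b$-plane. By differentiation of measures, $\nu\le\mathrm{Vol}/\upsilon_b$ there. Both measures have mass $1$, so they are equal. Thus $\operatorname{spt}\nu$ contains the whole unit disc of the plane, a contradiction.

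Start from $y_0=x$, and put $t_j=|\xi-\Psi(y_j)|$. While $t_j>s_0$, choose $y_{j+1}\in\mathbb M\cap B(y_j,t_j)$ within $t_j/4$ of $y_j+\xi-\Psi(y_j)$. Then $t_{j+1}\le t_j/2$. So the points stay in $B(x,2R)$, and the procedure stops. ∎

### 5.1. Proof of Lemma 3.1

We may assume $2\delta\le\delta_0$. The first step is the argument of [16, Section 4].

*Step 1. There is $\delta'>0$ such that, if $r\le\delta'$ and $\theta(x,r)\le\delta'$, then $\theta(x,s)\le\delta$ for all $s\le r$.*

Otherwise there are $x_k$ and $s_k\le r_k\to0$ with $\theta(x_k,r_k)\to0$ and $\theta(x_k,s_k)>\delta$. Take $s_k$ nearly maximal, so that $\theta(x_k,s)\le\delta$ for $2s_k\le s\le r_k$. Since $\theta(x,s)\le(r/s)\theta(x,r)$, we have $s_k/r_k\to0$. By Theorem 2.3(3), any limit of the blow-up at $(x_k,s_k)$ is flat. This contradicts $\theta(x_k,s_k)>\delta$.

*Step 2. There is $c>0$ such that, for small $\rho$, every ball $B(x,\rho)$ centered in $\mathbb M$ contains a $\delta$-flat ball of radius $c\rho$.*

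Otherwise, blow up at counterexamples $(x_k,\rho_k)$ for $c=1/k$, with $\rho_k\to0$. By Theorem 2.3(2), there are $y\in\operatorname{spt}\nu\cap B(0,\frac14)$ and $s<\frac18$ such that $\operatorname{spt}\nu\cap B(y,3s)$ lies within $\delta's/4$ of a plane. Choose $y_k\in\mathbb M$ with $(y_k-x_k)/\rho_k\to y$. For large $k$, we have $\theta(z,s\rho_k)\le\delta'$ for all $z\in\mathbb M\cap B(y_k,s\rho_k)$. By Step 1 this ball is $\delta$-flat, a contradiction.

*Step 3.* Let $S$ be the set of centers in the lemma, and let $N(\rho)$ be its closed $\rho$-neighborhood in $\mathbb M$. For small $\rho\ge2R/c$, take a maximal family of disjoint balls $B(x_i,\rho)$ centered in $S$. The balls $B(x_i,3\rho)$ cover $N(\rho)$.

Each $B(x_i,\rho)$ contains a $\delta$-flat ball $B(y_i,c\rho)$, and $B(y_i,c\rho/2)$ misses $S$. The sets $\mathbb M\cap B(y_i,c\rho/5)$ are therefore disjoint subsets of $N(\rho)\setminus N(c\rho/5)$. By Lemma 2.2,
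$$\mu(N(c\rho/5))\le(1-c')\,\mu(N(\rho))$$
for some $c'>0$. Iterating from a fixed radius down to $2R/c$ proves the lemma. ∎

### 5.2. Proof of Lemma 3.2

Let $p_t(\xi)=(2\pi t)^{-b/2}e^{-|\xi|^2/2t}$, and let $P_t$ be convolution with $p_t$ on $\mathbb R^b$. The next lemma is a linearized form of Preiss's analysis of Gaussian moments [15, 5].

**Lemma 5.3.** *Let $f:\mathbb R^b\to\mathbb R^{d-b}$ be continuous, with $|f(\xi)|\le C(1+|\xi|)^{5/4}$. Suppose that*
$$W(\xi,t)=\frac1t\int p_t(\xi-\zeta)\,|f(\zeta)-f(\xi)|^2\,d\zeta$$
*solves $\partial_tW=\frac12\Delta W$ for $t>0$. Then $f$ is affine.*

**Proof.** Put $U=P_tf$, so that
$$|f|^2-2\langle f,U\rangle=tW-P_t|f|^2.\tag{4}$$
Adding $e+A\xi$ to $f$ adds $|A|^2+2\langle A,\nabla U\rangle$ to $W$, and so preserves the hypothesis.

Since $W$ has polynomial growth, $W(\cdot,t)=P_sW(\cdot,t-s)$ for $0<s<t$. Suppose that $|f|\le C(1+|\xi|)^g$ with $g\ge0$. Taking $s=t/2$, we obtain
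$$\nabla^jU=O(t^{(g-j)/2}),\qquad|\nabla^j(tW)|+|\nabla^jP_t|f|^2|=O(t^{g-j/2}).\tag{5}$$
Here and in the rest of this proof, estimates are for $t\to\infty$ and are locally uniform in $\xi$.

*Step 1: we may assume that $|f|^2$ is a polynomial.* Let $\mathcal Q$ be the space of polynomials of degree at most $2$. Consider the finite-dimensional space
$$\mathcal F=\{\langle f,\ell\rangle-q:\ \ell\text{ affine},\ q\in\mathcal Q\}.$$
Use (5) with $g=5/4$. Up to $o(1)$, the map $U$ is affine and the right side of (4) belongs to $\mathcal Q$. Since $\mathcal F$ is closed, $|f|^2\in\mathcal F$. Hence $|f-\ell|^2\in\mathcal Q$ for some affine $\ell$.

Such maps $\ell$ form an affine space, on which $\Delta|f-\ell|^2$ is a nonnegative polynomial of degree at most $2$. Subtract a minimizer from $f$. Then $|f|^2=q\in\mathcal Q$, and minimality gives
$$\Delta\langle f,\ell\rangle=0\quad\text{whenever $\ell$ is affine and }\langle f,\ell\rangle\in\mathcal Q.\tag{6}$$

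*Step 2: $|f|$ is constant.* Now (5) holds with $g=1$. Write $\Delta q=2\tau$ and $G=\langle f,U\rangle$. By (4), $G=q+t(\tau-W)/2$. Thus $\nabla^3G=o(1)$, and
$$\Delta G=2\tau-t\,\partial_tW=2\tau+\frac{2(q-G)}t+\langle f,\Delta U\rangle\to2\tau .$$
Let $\ell_t$ and $q_t$ be the Taylor polynomials at $0$ of $U$ and $G$, of degrees $1$ and $2$ respectively. Then $\langle f,\ell_t\rangle-q_t\to0$ in $\mathcal F$.

By (6), the linear form $\langle f,\ell\rangle-\tilde q\mapsto\Delta\tilde q$ is well defined on $\mathcal F$. Hence $\Delta q_t\to0$, and $\tau=0$. A nonnegative harmonic polynomial is constant, so $q$ is constant.

*Step 3: $f$ is constant.* Subtract from $f$ the point nearest to $0$ in the affine hull of its range. Then $|f|$ is still a constant, say $\varrho$. The affine hull is now a linear space, which we take as the target of $f$. The linear map $(e,\lambda)\mapsto\langle f,e\rangle-\lambda$ is then injective.

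Now (5) holds with $g=0$, and $G=\varrho^2-tW/2$. Put $e_t=U(0,t)$ and $A_t=\nabla U(0,t)$. Since $\langle f,e_t\rangle-G(0,t)=O(t^{-1/2})$, injectivity gives $e_t=O(t^{-1/2})$.

Pass to a sequence along which $\sqrt t\,e_t\to e$ and $\sqrt t\,A_t\to A$. By (5), $\langle f(\xi),e_t+A_t\xi\rangle$ is within $O(1/t)$ of an affine function. So $\langle f(\xi),e+A\xi\rangle$ is affine, and its integral against $p_t$ does not depend on $t$. That integral equals $\langle e_t,e\rangle+t\langle A_t,A\rangle$. Dividing by $\sqrt t$ gives $A=0$.

Expand $f(\sqrt t\,\cdot)=\sum_jf_{t,j}$ into Hermite components of degree $j$ in $L^2(p_1)$. Along our sequence,
$$\sum_j\|f_{t,j}\|^2=\varrho^2,\qquad\|f_{t,0}\|=|e_t|\to0,\qquad\|f_{t,1}\|=\sqrt t\,|A_t|\to0 .$$
Let $\mathsf B$ be a standard Brownian motion. For $s<t$,
$$(t-s)W(0,t)=\mathbb E|f(\mathsf B_t)-f(\mathsf B_s)|^2\ge\mathbb E\big|f(\mathsf B_t)-\mathbb E[f(\mathsf B_t)\mid\mathsf B_s]\big|^2=\sum_j\big(1-(s/t)^j\big)\|f_{t,j}\|^2 .$$
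Dividing by $1-s/t$ and letting $s\uparrow t$ gives
$$\sum_jj\|f_{t,j}\|^2\le tW(0,t)=2\varrho^2+o(1).$$
It follows that $\sum_{j\ne2}\|f_{t,j}\|^2\to0$. A subsequence of $f(\sqrt t\,\cdot)$ therefore converges in $L^2(p_1)$ to a polynomial with mean zero and constant norm $\varrho$. A bounded polynomial is constant, so $\varrho=0$. ∎

We now prove Lemma 3.2. Put $\eta=\bar\omega(R)^{1/2}$ and $D(y)=R-|y-x|$. It suffices to bound the finite quantity
$$K=\sup\Big\{\frac{\theta(y,s)}{\eta+(s/D(y))^{1/4}}:\ y\in\mathbb M,\ 0<s\le D(y)\Big\}.$$
Suppose that $K\to\infty$ along a sequence of balls with $\delta\to0$. Choose $(y_k,s_k)$ attaining at least $K/2$, and put $\varepsilon=\theta(y_k,s_k)$, which tends to $0$. Blow up at $(y_k,s_k)$, and let $D=D(y_k)/s_k$. Then $\eta+D^{-1/4}=o(\varepsilon)$. In the new units, for $y\in\mathbb M_k\cap B(0,D/2)$ and $s\le D/2$,
$$\theta(y,s)\le3\varepsilon\max(1,s)^{1/4},\qquad\mu_k(B(y,s))=s^b(1+o(\varepsilon^2)).\tag{7}$$

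Rotate so that $V(0,1)=\mathbb R^b$, and write $y=(y^\top,y^\perp)$. Summing Lemma 5.1 over dyadic scales gives, for each fixed $A$ and for $y,z\in\mathbb M_k$,
$$|z^\perp|\le C\varepsilon(1+|z|)^{5/4}\qquad\text{if }|z|\le1/\varepsilon,\tag{8}$$
$$|y^\perp-z^\perp|\le C_A\,\varepsilon s(1+|\ln s|)\qquad\text{if }|y|\le A\text{ and }|y-z|\le s\le A.\tag{9}$$
Apply Lemma 5.2 with $\Psi(y)=y^\top$ and $s_0=\varepsilon^3$. It shows that the projection of $\mathbb M_k\cap B(0,2A)$ is $\varepsilon^3$-dense in $\mathbb R^b\cap B(0,A)$.

On bounded sets, (9) gives $|y^\perp-z^\perp|/\varepsilon\le C(|y^\top-z^\top|+\varepsilon^3)^{1/2}$. By the Arzelà–Ascoli argument, there are a subsequence and a continuous $f$ such that $y^\perp/\varepsilon-f(y^\top)\to0$ uniformly on bounded parts of $\mathbb M_k$. We have $f(0)=0$, and (8) gives the growth bound of Lemma 5.3. Also $\mu_k\to\mathrm{Vol}/\upsilon_b$, by Theorem 2.3(3).

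Use the formula for $p_t$ on $\mathbb R^d$ as well. Integrating radially with (7),
$$\upsilon_b\int_{B(0,1/\varepsilon)}p_t(y-z)\,\mu_k(dz)=1+o(\varepsilon^2),\tag{10}$$
uniformly for bounded $y\in\mathbb M_k$ and for $t$ in compact subsets of $(0,\infty)$. By (8), in this integral $|z^\top|\ge|z|/2-1$ and
$$p_t(y-z)=p_t(y^\top-z^\top)\Big(1-\frac{|y^\perp-z^\perp|^2}{2t}+O\big(\varepsilon^4(1+|z|)^5\big)\Big).$$
Set
$$H_k(\xi,t)=\upsilon_b\int_{B(0,1/\varepsilon)}p_t(\xi-z^\top)\,\mu_k(dz).$$
Then (10) gives $2(H_k-1)/\varepsilon^2=W+o(1)$ at the points $\xi=y^\top$. These points are $\varepsilon^3$-dense, and the $H_k$ are locally uniformly Lipschitz. So the convergence is locally uniform in $(\xi,t)$.

Each $H_k$ solves the heat equation, hence so does $W$. By Lemma 5.3, $f$ is linear. Thus $\mathbb M_k\cap B(0,1)$ lies within $o(\varepsilon)$ of the graph of $\varepsilon f$. This contradicts $\theta(0,1)=\varepsilon$. ∎

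### 5.3. Proof of Proposition 3.3

Write $L=\ln n$, and fix $\varepsilon\in(0,1)$. If $na_*r^b=(1+\varepsilon)L$, then $\Lambda_n(r)\le n^{-\varepsilon+o(1)}$. If $na_*r^b=(1-\varepsilon)L$, integrating over $\{a<(1+\varepsilon)a_*\}$ gives $\Lambda_n(r)\ge n^{\varepsilon^2-o(1)}$. Hence $na_*\beta_n^b\sim L$.

*Step 1: the relevant points.* Put $h=\beta_n/L$ and
$$\zeta_n=|na_*\beta_n^b/L-1|+\omega(2\beta_n)+1/L,$$
which tends to $0$. Take $\delta$ from Lemma 3.2, and $S_R$ from Lemma 3.1 with $R=\sqrt{\beta_n}$. Define
$$\mathbb G_n=\{x\in\mathbb M\setminus S_R:\ a(x)\le(1+\sqrt{\zeta_n})a_*\}.$$
For $r=\beta_n+O(h)$, we have $nv(x,r)=(1+O(\zeta_n))La(x)/a_*$. Therefore
$$\sup_xe^{-nv(x,r)}\le n^{-1+o(1)},\tag{11}$$
$$nL^{b-1}\int_{\mathbb M\setminus\mathbb G_n}e^{-nv(x,r)}\,\mu(dx)\le n^{o(1)}R^\kappa+L^{b-1}e^{-\sqrt L/2}\to0.\tag{12}$$

*Step 2: a chart.* Take any $x_n\in\mathbb G_n$, and let $(\mathbb M_n,\mu_n)$ be the blow-up at $(x_n,h)$. Since $x_n$ is arbitrary, the limits below are uniform on $\mathbb G_n$. The radius $\beta_n$ becomes $L$, and the measure $n\mu$ becomes
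$$\iota_n=na(x_n)h^b\mu_n=(1+o(1))L^{1-b}\mu_n.$$

By Lemma 3.2 and $(\mathcal L)$, we have $\theta(y,s)=o(1/\ln L)$ for $|y|\le20L$ and $s\le60L$. Rotate so that $V(0,60L)=\mathbb R^b$. There are $O(\ln L)$ dyadic scales between $1/L$ and $60L$. So Lemma 5.1 gives $\varepsilon=\varepsilon(n)\to0$ such that
$$|y^\perp-z^\perp|\le\varepsilon\max(|y-z|,1/L)\qquad\text{for }y,z\in\mathbb M_n\cap B(0,20L).\tag{13}$$

On this set, define $\Psi(y)=|y|\,y^\top/|y^\top|$ if $|y|\ge1/L$, and $\Psi(y)=(|y|,0,\dots,0)$ otherwise. With $\varepsilon_n=C(\varepsilon+1/L)$, we claim that
$$|\Psi(y)|=|y|,\qquad|\Psi(y)-\Psi(z)-(y-z)|\le\varepsilon_n(1+|y-z|).\tag{14}$$
Indeed, on the cone $|y^\perp|\le2\varepsilon|y|$, the map $y\mapsto|y|\,y^\top/|y^\top|-y^\top$ has size $O(\varepsilon|y|)$ and derivative $O(\varepsilon)$. Use the first bound if $|y-z|\ge\frac12\max(|y|,|z|)$. Otherwise the segment $[y,z]$ stays in the cone, and the second bound applies. Points of norm less than $1/L$ add an error $O(1/L)$. Together with (13), this proves (14).

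By Lemma 5.2 with $s_0=8\varepsilon_n$, every $\xi\in\mathbb R^b\cap B(0,10L)$ is within $8\varepsilon_n$ of some $\Psi(y)$. Fix $s\in(0,1]$. By (14), the set $\Psi^{-1}(B(\xi,s))$ lies between $\mathbb M_n\cap B(y,s-o(1))$ and $B(y,s+o(1))$. Its $\mu_n$-mass therefore tends to $s^b$, uniformly in $\xi$.

Integrating over $\xi$ gives, uniformly in Borel sets $E\subset\mathbb R^b\cap B(0,9L)$,
$$(1-o(1))\mathrm{Vol}(E^{-s})\le\upsilon_b\,\mu_n(\Psi^{-1}E)\le(1+o(1))\mathrm{Vol}(E^{+s}).\tag{15}$$
Here $E^{+s}$ is the closed $s$-neighborhood of $E$ in $\mathbb R^b$, and $E^{-s}$ is the set of centers of the $s$-balls of $\mathbb R^b$ contained in $E$.

*Step 3: thin shells.* Let $\sigma$ be the uniform law on $\mathbb S^{b-1}$. Apply (15) to sectors of the shells $L+t_1<|\xi|\le L+t_2$, and then let $s\to0$. In view of (14),
$$\text{the image of $\iota_n$ under }y\mapsto(y/|y|,\ |y|-L)\text{ converges vaguely to }b\,\sigma\otimes dt.\tag{16}$$
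In particular, $n(v(x,\beta_n+th)-v(x,\beta_n))\to bt$ uniformly on $\mathbb G_n$.

Let $J_n$ be the contribution of $\mathbb G_n$ to $\Lambda_n(\beta_n)$. By (12),
$$\Lambda_n(\beta_n+th)=(e^{-bt}+o(1))J_n+o(1).$$
The left side is at most $1$ for $t>0$ and exceeds $1$ for $t<0$. Hence $J_n\to1$. Taking $t=u/b$ finishes the proof. ∎

### 5.4. Proof of Theorem 3.4

Keep the notation of Section 5.3, and let $r=\alpha_nu+\beta_n$. By monotonicity in the sample, it suffices to treat Poisson processes $\mathcal P$ of intensity $n'\mu$, where $n'=n\pm n^{2/3}$. At the radii considered, $e^{-n'v}\sim e^{-nv}$ uniformly. Write
$$\mathcal V(s)=\{x\in\mathbb M:\operatorname{dist}(x,\mathcal P)>s\}.$$

We first define the limiting object. Let $(e_i,t_i)$ be a Poisson process of intensity $b\,\sigma\otimes dt$ on $\mathbb S^{b-1}\times(0,\infty)$, and put
$$F(z)=\min_i\,(t_i-\langle z,e_i\rangle),\qquad Z=\{z\in\mathbb R^b:F(z)>0\}.$$
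Almost surely, $Z$ is a bounded open polytope containing $0$. Fix $\tau\in(0,1)$, depending only on $b$, with $\mathbb P(\max F=\tau)=0$. Set $r'=r-\tau h$.

*Step 1: Poisson approximation.* The Voronoi cells of a maximal $r/4$-packing partition $\mathbb M$ into $O(n)$ Borel sets $Q_j$ of diameter at most $r$. Let $Q_j^+$ be the closed $r$-neighborhood of $Q_j$. Write $i\sim j$ if $\operatorname{dist}(Q_i,Q_j)\le2r$, and define
$$A_j=\{\mathcal V(r)\cap Q_j\ne\emptyset\},\qquad A_j^*=A_j\setminus\bigcup_{i<j,\ i\sim j}A_i .$$
Then $\mathcal V(r)$ is empty if and only if no $A_j^*$ occurs.

Cover $Q_j$ by $O(L^b)$ balls of radius $h$ centered in $\mathbb M$. On $A_j$, one of the concentric balls of radius $r-h$ is empty. So (11) gives $\mathbb P(A_j)\le n^{-1+o(1)}$.

Let $i\ne j$. If $i\sim j$, then $A_i^*$ and $A_j^*$ are disjoint. Otherwise $A_i$ and $A_j$ are independent. In both cases $\mathbb P(A_i^*\cap A_j^*)\le n^{-2+o(1)}$.

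Each $A_j^*$ depends only on the points within $4r$ of $Q_j$, so these events have a dependency graph of bounded degree. The Chen–Stein bound [2, Theorem 1] controls the error of Poisson approximation by the sums of $\mathbb P(A_i^*)\mathbb P(A_j^*)$ over equal or adjacent indices and of $\mathbb P(A_i^*\cap A_j^*)$ over adjacent indices. Both sums tend to $0$. Hence
$$\mathbb P(\mathcal V(r)=\emptyset)=e^{-\lambda_n}+o(1),\qquad\lambda_n=\sum_j\mathbb P(A_j^*).\tag{17}$$

*Step 2: a formula for $\lambda_n$.* On $A_j^*$, the set $\mathcal V(r')\cap Q_j^+$ contains a ball of $\mathbb M$ of radius $\tau h$. Moreover, the sets $Q_j^+$ for which $A_j^*$ occurs are disjoint. Therefore
$$Y_x:=\sum_{j:\ A_j^*\text{ occurs}}\frac{\mathbf 1\{x\in Q_j^+\}}{\mu(\mathcal V(r')\cap Q_j^+)}\le Ch^{-b}\le CnL^{b-1}.\tag{18}$$
The integral of $Y_x$ over $\mathcal V(r')$ counts the events $A_j^*$ that occur. By Fubini's theorem,
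$$\lambda_n=\int e^{-n'v(x,r')}\,\mathbb E[Y_x\mid x\in\mathcal V(r')]\,\mu(dx).\tag{19}$$

Suppose that $\mathcal V(r')\cap B(x,5r)\subset B(x,r/2)$. The cells with $x\in Q_j^+$, and all their neighbors for $\sim$, lie in $B(x,5r)$. The cells meeting $B(x,r/2)$ are pairwise neighbors and satisfy $B(x,r/2)\subset Q_j^+$. So in this case
$$Y_x=\frac{\mathbf 1\{\mathcal V(r)\cap B(x,r/2)\ne\emptyset\}}{\mu(\mathcal V(r')\cap B(x,r/2))}.\tag{20}$$

*Step 3: uncovered regions are small.* Take $x=x_n\in\mathbb G_n$ and condition on $x\in\mathcal V(r')$. In this step and the next we use the blow-up of Section 5.3, in which $r=L+u/b$ and $r'=r-\tau$. The conditioned process is Poisson with intensity $(n'/n)\iota_n$ on $\{|y|>r'\}$.

Let $w\in\mathbb M_n$, with $\rho=|w|\in[200,6L]$. Put
$$E=\Big\{\Psi(w)+se:\ e\in\mathbb S^{b-1},\ \langle e,\Psi(w)\rangle\ge\frac\rho2,\ r'-\frac\rho{25}\le s\le r'-\frac\rho{50}\Big\}.$$
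Then $\mathrm{Vol}(E)\ge c\rho L^{b-1}$. If $\Psi(y)\in E^{+1}$, then $r'<|y|\le8L$. Expanding the squares and using (14), we get for large $n$
$$|y-w|^2\le|\Psi(y)-\Psi(w)|^2+8\varepsilon_n|y|\rho\le\Big(r'-\frac\rho{100}\Big)^2+64\varepsilon_nL\rho\le\Big(r'-\frac\rho{200}\Big)^2 .$$
Thus $\Psi^{-1}(E^{+1})\subset B(w,r'-1)\setminus B(0,r')$. By (15), the ball $B(w,r'-1)$ is empty with conditional probability at most $e^{-c\rho}$.

Sum this bound over a maximal $1$-separated subset of $\mathbb M_n\cap B(0,6L)$. Such a set has $O(s^b)$ points in $B(0,s)$ for $s\ge1$. We conclude that, for large fixed $K$,
$$\mathcal V(r')\cap B(0,6L)\subset B(0,K)\tag{21}$$
with conditional probability at least $1-Ce^{-cK}$.

*Step 4: the local limit.* Let $F_n(z)=\operatorname{dist}(z,\mathcal P)-r'$. For $|z|\le K$ and $|y|>r'$,
$$|y-z|=|y|-\langle z,y/|y|\rangle+O(K^2/L).$$
Only the points with $|y|-r'\le F_n(0)+2K$ affect $F_n$ on $B(0,K)$. By (16) and Skorokhod's representation, we may therefore assume that $F_n\to F$ locally uniformly, almost surely.

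On the event (21), formula (20) reads
$$a(x)h^bY_x=\frac{\mathbf 1\{\max_{\mathbb M_n\cap B(0,K)}F_n>\tau\}}{\mu_n(\{F_n>0\}\cap B(0,K))}.$$
We have $\mathbb M_n\to\mathbb R^b$ and $\mu_n\to\mathrm{Vol}/\upsilon_b$. The zero set of $F$ in $\mathbb R^b$ is $\partial Z$, which has volume $0$. So, when $Z\subset B(0,K-1)$, the right side converges almost surely to $\upsilon_b\mathbf 1\{\max F>\tau\}/\mathrm{Vol}(Z)$. Letting $K\to\infty$ and using the bound (18), we obtain, uniformly on $\mathbb G_n$,
$$a(x)h^b\,\mathbb E[Y_x\mid x\in\mathcal V(r')]\to k_b:=\mathbb E\,\frac{\upsilon_b\mathbf 1\{\max F>\tau\}}{\mathrm{Vol}(Z)} .$$

*Step 5: the constant.* On $\mathbb G_n$ we have $a(x)h^b\sim L^{1-b}/n$. By (12) and (18), the rest of $\mathbb M$ contributes $o(1)$ to (19). Proposition 3.3 now gives
$$\lambda_n=\frac{k_b}{c_b}\Lambda_n(r')+o(1)\to\frac{k_be^{b\tau}}{c_b}\,e^{-u}.$$
The factor $k_be^{b\tau}/c_b$ depends only on $b$.

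For the uniform law on $\mathbb S^b$, we have $v(x,r)=ar^b(1+O(r^2))$, so $\Lambda_n(r)\sim c_bnL^{b-1}e^{-nar^b}$. Comparing (17) with Theorem 2.4 shows that the factor equals $1$. This proves the Gumbel limit. Finally, (3) follows from this limit and Proposition 3.3, because both terms in (3) are nondecreasing in $r$. ∎

### 5.5. Proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, take $r$ with $nar^b=L+(b-1)\ln L+u$. Then $nv(x,r)=nar^b+o(1)$ uniformly in $x$. So $\Lambda_n(r)\to c_be^{-u}$, and (3) applies.

For Corollary 3.6, fix $w\in\mathbb R$, put $r=\alpha_nw+\beta_n$, and abbreviate $v=v(x,r)$. Let $T$ count the points among $X_1,\dots,X_m$ that have no other of these points within distance $r$. Then
$$\mathbb ET=m\int(1-v)^{m-1}\,d\mu\sim n\int e^{-mv}\,d\mu .$$
Apply Lemma 2.2 on $B(x,\rho)$, with $\rho=e^{-\sqrt L}$. For every $x\in\mathbb M$, it gives
$$\Lambda_n(r)\ge cn\rho^b\exp\big(-nv(x,r)-CL\bar\omega(\rho)\big).$$
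The left side is bounded, so $(\mathcal L)$ yields $nv\ge L-o(L/\ln L)$ everywhere. On the set $\{nv\le L+\sqrt L\}$, we thus have $(n-m)v=(b+1)\ln L+o(1)$. The complement contributes $O(L^{b+1}e^{-\sqrt L})$ to both $\mathbb ET$ and $\Lambda_n(r)$. Hence
$$\mathbb ET\sim L^2\Lambda_n(r)/c_b\sim e^{-w}L^2/c_b .$$

Deleting $X_i$ changes $T$ only if $X_i$ has no neighbor within distance $r$, or is the only such neighbor of some $X_j$. These points $X_j$ lie in $B(X_i,r)$ and are more than $r$ apart, so the change is bounded. The Efron–Stein inequality gives
$$\operatorname{Var}T\le C\Big(\mathbb ET+m^2\int v(1-v)^{m-2}\,d\mu\Big)=O(L^3).$$
Thus $T/k\to e^{u-w}$ in probability. Since $\hat r_n>r$ exactly when $T\ge k$, we get $(\hat r_n-\beta_n)/\alpha_n\to u$ in probability. Theorem 3.4 gives the stated limit.

By Lemma 2.2, the sequence $n\min_{2\le j\le n}|X_j-X_1|^b$ is tight in $(0,\infty)$. So the proposed estimator equals the integer $b$ with probability tending to $1$. ∎

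### 5.6. Proof of Theorem 3.7

Let $\gamma$ be the curve of Section 4.3, and let $\mu$ be the image of Lebesgue measure on $\mathbb R/\mathbb Z$. The function $\chi_k$ has Lipschitz constant at most $N_kL_k^{5/6}$. It vanishes outside a fraction $2L_k^{-2/3}$ of each period.

*Step 1: small balls.* Let $I=[s,s']$ have length $\ell$. For every real $\phi_0$,
$$\ell\ge|\gamma(s')-\gamma(s)|\ge\int_I\cos(\phi-\phi_0)\ge\ell-\int_I\min\big(2,(\phi-\phi_0)^2\big).$$
Suppose that $N_{k+1}^{-1}\le\ell<N_k^{-1}$. We estimate the terms of $\phi$ on $I$.

- The terms with $j>k$ vanish outside a fraction $CL_{k+1}^{-2/3}\le C(\ln(1/\ell))^{-2/3}$ of $I$.
- The terms with $j<k$, together with $2\pi s$, have Lipschitz constant at most $N_k^{1/3}$. They oscillate by at most $\ell^{2/3}$.
- If $\ell\le N_k^{-2}$, then $\chi_k$ oscillates by at most $\ell^{1/3}$. Otherwise its variance on $I$ is at most $C(\ln L_k)^{-2}\le C(\ln\ln(1/\ell))^{-2}$. This holds because $\ln\|\cdot\|$ has uniformly bounded variance on intervals, and truncation does not increase variance.

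Consequently,
$$|\gamma(s')-\gamma(s)|\ge\ell\big(1-C(\ln\ln(1/\ell))^{-2}\big),$$
with an absolute constant $C$. For $N_1^{-1}\le\ell\le\frac12$, comparison with the circle gives the lower bound $\ell(2/\pi-CL_1^{-2/3})$.

For large $N_1$, every chord with $\ell\le\frac12$ therefore has length at least $\ell/2$. The curve is simple, and
$$2r\le v(x,r)\le2r\big(1+C(\ln\ln(1/r))^{-2}\big).$$

*Step 2: reduction to spacings.* Let $k\to\infty$, and write
$$N=N_k,\qquad L=L_k,\qquad\chi=\chi_k,\qquad p=1/N,\qquad J=\tfrac16\ln L.$$
Let $n$ be the integer nearest to the larger root of $ne^{-np+5J}=1$. Then $n\sim NL$ and $ne^{-np+5J}\to1$.

Put $\xi(s)=\int_0^s\cos(\pi\chi(t)/3)\,dt$. Then $\xi(s+p)=\xi(s)+p'$, where $p'\sim p$.

For $|s-s'|\le4p$, the first two estimates of Step 1 show that $\gamma(s')-\gamma(s)$ is a rotation of $\int_s^{s'}e^{i\pi\chi/3}$, up to an error $O(pL^{-2})$. The imaginary part of this integral is $O(pL^{-2/3})$. Hence
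$$|\gamma(s')-\gamma(s)|^2=|\xi(s')-\xi(s)|^2+O(p^2L^{-4/3}).\tag{22}$$

The parameters of the sample cut $\mathbb R/\mathbb Z$ into spacings. The largest has length $(1+o(1))p$ in probability, because $p\sim\ln n/n$. Let $D_n$ be the largest increment of $\xi$ over a spacing. By (22) and the chord bound $\ell/2$, with probability tending to $1$,
$$2\,d_H(\mathbb X_n,\mathbb M)=D_n+O(pL^{-4/3})=D_n+o(1/n).\tag{23}$$

*Step 3: the mean number of long spacings.* Fix $u$, and put $T=5J-u$ and $g(z)=1/\cos(\pi z/3)$. Call a spacing *long* if $\xi$ increases over it by more than $p'-T/n$.

By periodicity, a spacing starting at $s$ is long exactly when its length exceeds $p-\ell(s)$, where $\xi(s)-\xi(s-\ell(s))=T/n$. We have $\ell(s)\le2T/n$, and the Lipschitz bound on $\chi$ gives
$$n\ell(s)=Tg(\chi(s))+O(T^2L^{-1/6}).$$
For a Poisson sample of mean size $n\pm n^{2/3}$, the mean number of long spacings is therefore
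$$(1+o(1))\,e^{-u}\int_0^1e^{T(g(\chi(s))-1)}\,ds .$$

For $0<z\le1$, the set $\{\chi\ge z\}$ has measure $2e^{-J(4+z)}$. Using $g(1)=2$ and substituting $z=1-y/J$, the last integral equals
$$1-2e^{-4J}+2e^{-u}+2e^{-u}\int_0^Je^{\,y-T(2-g(1-y/J))}\,dy .$$
By convexity, $2-g(z)\ge1-z$. So the integrand is at most $e^{-3y}$ for large $k$, and it converges to $e^{-(5g'(1)-1)y}$. The mean number of long spacings thus tends to
$$e^{-u}+Ke^{-2u},\qquad K=2+\frac2{5g'(1)-1},\qquad g'(1)=\frac{2\pi}{\sqrt3}.$$

*Step 4: conclusion.* Cut $\mathbb R/\mathbb Z$ into $4N$ equal arcs. At most one long spacing starts in each arc. The event that one does has probability at most $n^{-1+o(1)}$, and depends only on the points within $2p$ of the arc. Distinct spacings are disjoint, so the Mecke formula bounds the probability of two such events by $n^{-2+o(1)}$.

By [2], the number of long spacings is asymptotically Poisson. Monotonicity in the sample and (23) give, along our sequence of values of $n$,
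$$\mathbb P\Big(d_H(\mathbb X_n,\mathbb M)\le\frac{p'}2+\frac{u-5J}{2n}\Big)\to\exp(-e^{-u}-Ke^{-2u}).$$
This law is not of Gumbel type, since $\ln(e^{-u}+Ke^{-2u})$ is not affine in $u$. By the convergence of types theorem, no affine normalization of $d_H(\mathbb X_n,\mathbb M)$ has a Gumbel limit. ∎
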